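# Exact Sum of Radii Clustering with Mergeable Constraints: A Golden Ratio Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for $k$-min-sum-of-radii clustering under a mergeable constraint obtain feasibility by merging intersecting balls, a step that can raise the cost by a factor of $4/3$. We ask for which prices of a radius this loss can be avoided, so that the problem can be solved exactly.

Let a cluster of radius $r$ cost $f(r)$, where $f$ is nondecreasing. If merging two intersecting balls never raises the cost, we find an optimal clustering in randomized polynomial time, for every metric, every $k$ and every mergeable constraint. For every other $f$, exponentially many feasibility tests are necessary. For $f(r)=r^\alpha$, the threshold is $\alpha=\log_2\varphi\approx0.694$, where $\varphi$ is the golden ratio. For $\log_2\varphi<\alpha<1$, the best factor achievable in polynomial time is exactly $4^\alpha/(2^\alpha+1)$. Unconstrained clustering, lower-bounded clustering and fair clustering with a fixed number of groups remain exactly solvable in randomized polynomial time for every $\alpha<1$, although they are NP-hard at $\alpha=1$.

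**Keywords and phrases** sum-of-radii clustering, mergeable constraints, concave costs, exact algorithms

## 1 Introduction

The *$k$-min-sum-of-radii* problem ($k$-MSR) asks for a partition of a finite metric space into at most $k$ clusters whose radii have the smallest possible sum. It is NP-hard [12], and it was recently shown to admit a polynomial-time approximation scheme [15, 9].

Applications often restrict which sets may serve as clusters. Such a constraint is *mergeable* if the union of two disjoint feasible clusters is feasible. Examples include a lower bound on the cluster size, and *fair representation*, which confines the share of each of $\ell$ groups in a cluster to a given interval [5].

Bandyapadhyay and Chen [1] gave a fixed-parameter tractable (FPT) $(4+\epsilon)$-approximation under any mergeable constraint. Their key lemma covers a connected family of balls by one ball whose radius is at most $4/3$ times the sum of the radii. The points $-2,0,2,3,4$ on a line show that this constant is tight. The balls $B(0,2)$ and $B(3,1)$ intersect, while a ball centered at an input point needs radius $4$ to cover both.

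This loss depends on pricing radii linearly. With economies of scale, say a price of $r^\alpha$ with $\alpha<1$, the same merge replaces $2^\alpha+1$ by $4^\alpha$. It is free as soon as $2^\alpha\le\varphi=(1+\sqrt5)/2$. This suggests our question: *for which cost functions can clustering be solved exactly under every mergeable constraint?* Free merging does not by itself give an efficient algorithm, since there are still $n^{\Theta(k)}$ ways to choose the balls.

### 1.1 Our Contributions

For a nondecreasing $f:[0,\infty)\to[0,\infty)$, let $(k,f)$-MSR be the problem in which a cluster of radius $r$ costs $f(r)$. We write $(k,\alpha)$-MSR when $f(r)=r^\alpha$. Throughout, $k$ is part of the input, the metric is arbitrary, and the constraint is given by an oracle that tests one cluster at a time. We say that $f$ *merges freely* if
$$f(\min\{2r,\ r+2s\})\le f(r)+f(s)\qquad\text{for all } r\ge s\ge 0 .$$
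Our first theorem answers the question.

▶ **Theorem 1.** *If $f$ merges freely, then $(k,f)$-MSR under any mergeable constraint can be solved exactly in randomized polynomial time. Otherwise, solving it exactly requires $2^{\Omega(n)}$ oracle calls, even for $k=2$.*

For powers, we also determine what can be achieved beyond the threshold. Define
$$\mu(\alpha)=\max\Big\{1,\ \frac{4^\alpha}{2^\alpha+1}\Big\},$$
so that $\mu(\alpha)=1$ if and only if $\alpha\le\log_2\varphi$.

▶ **Theorem 2.** *For every fixed $0<\alpha<1$, there is a randomized polynomial-time $\mu(\alpha)$-approximation for $(k,\alpha)$-MSR under any mergeable constraint. For $\alpha>\log_2\varphi$, every smaller factor requires $2^{\Omega(n)}$ oracle calls, even for $k=2$.*

The factor carries no additive $\epsilon$. In both theorems, the oracle lower bound becomes NP-hardness when the constraint is given by a polynomial-time test.

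The constraints used in applications are easier. Suppose that each point has one of $\ell$ colors. A *counting constraint* is one that depends only on the number of points of each color in a cluster. Fair representation is of this type, as are the lower bound constraint and the empty constraint (with $\ell=1$).

▶ **Theorem 3.** *For every $0<\alpha<1$, $(k,\alpha)$-MSR under a mergeable counting constraint can be solved exactly in randomized time $n^{O(\ell/(1-\alpha))}$.*

The exponent has the right dependence on $\alpha$, provided that $q$-Orthogonal Vectors ($q$-OV) on lists of size $N$ needs time $N^{\Omega(q)}$.

▶ **Theorem 4.** *Let $0.9\le\alpha<1$ and $q\le\frac1{10(1-\alpha)}$. Then $q$-OV with lists of size $N$ in dimension $m$ reduces in polynomial time to unconstrained $(q,\alpha)$-MSR on $O(qN+m+q^2)$ points.*

Our results also apply to the ordinary sum of radii. On binary vectors, Euclidean distance is the square root of Hamming distance, and $1/2<\log_2\varphi$. Theorem 2 therefore gives the following.

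▶ **Corollary 5.** *Euclidean $k$-MSR on a set of binary vectors of arbitrary dimension, with centers at input points, can be solved exactly in randomized polynomial time under any mergeable constraint.*

### 1.2 Related Work

Under mergeable constraints, Carta et al. [5] gave an FPT $(6+\epsilon)$-approximation for $k$-MSR. The factor was improved to $4+\epsilon$ in [1] and to $2+\epsilon$ by Grandoni, Gupta and Yadav [14]; see also Gadekar [11]. Polynomial-time constant factors are known for particular fairness constraints [17].

Without constraints, Gibson et al. [12] solved $k$-MSR exactly in time $n^{O(\log n\log\Delta)}$, where $\Delta$ is the aspect ratio. Banerjee et al. [2] improved this to $n^{O(\log n\log\log n+\log\Delta)}$. There are faster exact algorithms for Euclidean spaces of fixed dimension [13], for stable instances [18], and, with general radius-dependent costs, for graphs of bounded treewidth [7].

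Powers of radii have mostly been studied for $\alpha>1$ (see [3]). Da Fonseca and Gerard [10] note that their geometric algorithm for few balls extends to $\alpha\le1$. Since $d^\alpha$ is a metric for $\alpha<1$, the general-metric results above apply to $(k,\alpha)$-MSR. To our knowledge they were the best available, and no exact polynomial-time algorithm was known for any $\alpha>0$, even without constraints.

Dynamic programming over a recursive partition, while remembering the balls that cross a part, appears in [12, 2, 15, 9]. Our carving procedure in Section 3.3 is a close relative of the one of Feng et al. [9]. They also order centers by density, favor small radii, charge cuts to the balls reached, and bound the recursion through local densities. Exponentially distributed radii go back to Bartal [4], and telescoping density ratios appear in [8, 16]. We give a self-contained version because we need a statement that involves no rounding and applies to clusterings that are not optimal. The reduction for Theorem 4 adapts the geometric-radii gadgets of [12, 11, 9].

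**Roadmap.** Section 2 fixes notation, Section 3 contains the algorithms, and Section 4 contains the lower bounds.

## 2 Preliminaries

Let $(P,d)$ be a metric space on $n\ge2$ points, and let $B(c,r)=\{p\in P: d(c,p)\le r\}$ for $c\in P$. There are at most $n^2$ distinct nonempty balls. A *cluster* is a nonempty set $C\subseteq P$. Its radius is
$$r_C=\operatorname{rad}(C)=\min_{c\in P}\max_{p\in C}d(c,p).$$
We fix a center $c_C$ attaining the minimum and write $B_C=B(c_C,r_C)$. Note that $r_C\le\operatorname{diam}(C)\le2r_C$.

A *clustering* is a partition of $P$. It is *feasible* if it has at most $k$ clusters and all of them satisfy the constraint. We assume that $P$ satisfies the constraint, as otherwise no clustering is feasible. We let $\mathcal C^*$ be an optimal clustering with as few clusters as possible, and call its members *optimal clusters*.

A set $A$ *cuts* a set $C$ if $C$ has points both inside and outside $A$. For fixed $x$, the values $t$ for which $B(x,t)$ cuts $C$ form an interval of length at most $\operatorname{diam}(C)$.

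For $0<\alpha<1$ we write $\beta=1-\alpha$. By concavity,
$$(a+b)^\alpha\le a^\alpha+b\,a^{-\beta}\qquad(a>0,\ b\ge0).\tag{1}$$

Distances are rational, and running times omit factors polynomial in their bit length. As for exact Euclidean algorithms [13], we assume that two costs can be compared in polynomial time. Drawing a random real counts as one step. Our algorithms always return a feasible clustering and meet their guarantee with probability at least $1/2$, which repetition amplifies.

## 3 Polynomial-Time Algorithms

The three algorithms follow one plan. We first show that a good clustering exists that is *thin*, meaning that its clusters take up little room in any neighborhood (Sections 3.1 and 3.2). We then build polynomially many regions, from which one can select a recursive decomposition of $P$ that cuts only constantly many of these clusters at a time (Section 3.3). A dynamic program over the regions finishes the job (Section 3.4).

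### 3.1 Bounding the Local Cost

▶ **Definition 6.** *A clustering is $(\alpha,K)$-thin if, for all $x\in P$ and $D>0$, the clusters that meet $B(x,D)$ satisfy:*

- *(T1) those of diameter at most $D$ have $\sum\operatorname{diam}(C)^\alpha\le KD^\alpha$;*
- *(T2) at most $K/\beta$ of them have diameter greater than $D$.*

▶ **Observation 7.** *The following hold for $(k,\alpha)$-MSR under a mergeable constraint.*

- *(a) The optimal clusters contained in a ball $B(x,T)$ have $\sum r_C^\alpha\le T^\alpha$.*
- *(b) If $C\ne C'$ are optimal clusters with $0<r_C\le r_{C'}$ and $C\subseteq B(c_{C'},r_{C'}+\lambda r_C)$, where $\lambda\geq 0$, then $r_{C'}\le\lambda^{1/\beta}r_C$.*

**Proof.** Merging optimal clusters preserves feasibility, so it cannot lower the cost. This gives (a). By (a) and (1), the clusters in (b) satisfy $r_C^\alpha+r_{C'}^\alpha\le r_{C'}^\alpha+\lambda r_Cr_{C'}^{-\beta}$, which rearranges to the claim. ◀

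▶ **Lemma 8.** *For $(k,\alpha)$-MSR with $0<\alpha<1$, the clustering $\mathcal C^*$ is $(\alpha,40)$-thin.*

**Proof.** The clusters in (T1) lie in $B(x,2D)$. By Observation 7(a), they satisfy $\sum\operatorname{diam}(C)^\alpha\le(4D)^\alpha\le4D^\alpha$.

Let $C,C'$ be two clusters counted in (T2), with $r_C\le r_{C'}$. Since $D<2r_C$, every point of $C$ is within $r_{C'}+2D+2r_C\le r_{C'}+6r_C$ of $c_{C'}$. Hence $r_{C'}\le6^{1/\beta}r_C$.

The diameters of the clusters in (T2) thus differ by a factor of at most $2\cdot6^{1/\beta}$. They fit in at most $5/\beta$ intervals $(R/2,R]$ with $R>D$. The first paragraph, applied with $R$ in place of $D$, shows that each interval accounts for at most $8$ clusters. ◀

▶ **Lemma 9.** *If $f$ merges freely, then for $(k,f)$-MSR every cluster of $\mathcal C^*$ is a ball, and $\mathcal C^*$ is $(\alpha_0,16)$-thin, where $\alpha_0=\log_2\varphi$.*

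**Proof.** By the choice of $\mathcal C^*$, merging two or more optimal clusters strictly raises the cost. Suppose that $B_C$ and $B_{C'}$ share a point $z$ and have radii $r\ge s$. Their union lies in $B(z,2r)$ and in $B(c_C,r+2s)$, so merging $C$ and $C'$ would not raise the cost. Hence the balls $B_C$ are disjoint. As the clusters partition $P$, we have $C=B_C$.

*(T1).* Taking $s=r$ and $s=r/2$ gives $f(2r)\le2f(r)$ and $f(2r)\le f(r)+f(r/2)$. By induction, $f(2^jr)\le2\varphi^jf(r)$, and so
$$f(T)\le4(T/r)^{\alpha_0}f(r)\qquad(0<r\le T).$$
We may assume that (T1) concerns at least two clusters. They lie in $B(x,2D)$, so $\sum f(r_C)<f(2D)$. Taking $T=2D$ gives $\sum r_C^{\alpha_0}\le4(2D)^{\alpha_0}$, and therefore $\sum\operatorname{diam}(C)^{\alpha_0}\le16D^{\alpha_0}$.

*(T2).* Suppose that four clusters of diameter greater than $D$ meet $B(x,D)$. Let their radii be $r_1\ge r_2\geq r_3\ge r_4>D/2$. Put $q_1=r_1$ and $q_j=\min\{2q_{j-1},\,q_{j-1}+2r_j\}$. Free merging gives $f(q_4)\le\sum_jf(r_j)$. Since $q_2>D$, we also have $q_4\ge q_2+2D$.

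Centering at $x$ or at the first center shows that the union of the four clusters has radius at most
$$\min\{2r_1+D,\ r_1+2r_2+2D\}\le q_2+2D\le q_4 .$$
Merging them would not raise the cost, a contradiction. ◀

### 3.2 Merging Balls

For $\alpha>\log_2\varphi$, optimal clusters need not be balls, and the oracle can hide them. Merging connected components of balls loses only a factor $\mu=\mu(\alpha)$, but a component can contain too many balls to enumerate. We show how to get clusters of constant description size at no further loss. We begin with a refinement of the merging lemma of [1].

▶ **Lemma 10.** *Let $\mathcal G$ be a family of balls with positive radii whose intersection graph is connected. There are a ball of $\mathcal G$, of radius $r$, and two disjoint subfamilies of the other balls, with radius sums $a$ and $b$, such that*
$$\operatorname{rad}\Big(\bigcup\mathcal G\Big)\le\min\{r+2a,\ 2r+2b\}.$$

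**Proof.** Take a spanning tree of the intersection graph, and let its node $v_i$ represent the center of ball $i$. Subdivide each edge by a node representing a common point of its two balls. Attach two leaves to each $v_i$, and give every edge at $v_i$ a length equal to the radius of ball $i$. By the triangle inequality, the eccentricity of any non-leaf node of this tree is an upper bound on $\operatorname{rad}(\bigcup\mathcal G)$.

Take a longest path. Let $v_iz$ be an edge of it that contains its midpoint, and let $r$ be the length of this edge. Let $a$ and $b$ be the radius sums of the balls on the path beyond $z$ and beyond $v_i$, respectively.

The eccentricity of a node on a longest path is its distance to the farther end. This is $r+2a$ for $v_i$ and $2r+2b$ for $z$. If $z$ is a leaf, then $a=0$ and the bound from $v_i$ is already the smaller one. ◀

▶ **Observation 11.** *For $a,b,r\ge0$, we have $\min\{r+2a,2r+2b\}^\alpha\le\mu\,(r^\alpha+a^\alpha+b^\alpha)$.*

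**Proof.** By scaling, assume that the minimum is $1$. We may also assume $r\le1$. Then $r^\alpha+a^\alpha+b^\alpha$ is at least
$$h(r)=r^\alpha+\big(\tfrac{1-r}2\big)^\alpha+\max\{0,\tfrac12-r\}^\alpha .$$
The function $h$ is concave on $[0,\frac12]$ and on $[\frac12,1]$. Its values at the endpoints are $h(0)=2^\beta$, $h(\frac12)=2^{-\alpha}+4^{-\alpha}$ and $h(1)=1$. All three are at least $1/\mu$. ◀

We will shorten long chains of small balls by expanding a few balls until they absorb the rest. Concavity pays for the expansion. We use the following constants, which depend only on $\alpha$:
$$\kappa=4^{1/\beta},\quad\Gamma=(10\kappa)^{1/\beta},\quad\Lambda=(50\kappa)^{1/\beta},\quad\delta=(2\Lambda)^{-1/\beta},\quad N_\alpha=\lceil7\kappa\Gamma^2/\delta\rceil .$$
The *halo* of an optimal cluster $C$ is $H_C=B(c_C,5\kappa r_C)$.

▶ **Observation 12.** *Let $C$ be an optimal cluster with $r_C>0$, and let $C'$ range over the optimal clusters.*

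- *(a) If $H_C$ meets $B_{C'}$, then $r_{C'}\le\Gamma r_C$.*
- *(b) There is $t_C\in[\Lambda r_C/2,\Lambda r_C]$ such that $B(c_C,t_C)$ cuts no halo $H_{C'}$ with $r_{C'}\le r_C$.*

**Proof.** Part (a) is trivial if $r_{C'}\le r_C$. Otherwise it follows from Observation 7(b) with $\lambda=5\kappa+1\le10\kappa$.

For (b), suppose that some radius in the given range cuts $H_{C'}$, where $r_{C'}\le r_C$. Then $C'\subseteq B(c_C,2\Lambda r_C)$. By Observation 7(a), all such clusters together satisfy
$$\sum r_{C'}\le r_C^\beta\sum r_{C'}^\alpha\le2\Lambda^\alpha r_C .$$
Each excludes an interval of length at most $10\kappa r_{C'}$. The total excluded length is at most $20\kappa\Lambda^\alpha r_C=0.4\,\Lambda r_C$, which is less than the length of the range. ◀

Call a set *simple* if it is a union of at most $N_\alpha$ balls minus a union of at most $N_\alpha^2$ balls.

▶ **Lemma 13.** *There is a feasible $(\alpha,N_\alpha+1)$-thin clustering into simple sets whose cost is at most $\mu$ times the optimum.*

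**Proof.** We form the clusters in rounds. Let $U$ be the set of points clustered so far. We maintain the invariant that each ball $B_C$, $C\in\mathcal C^*$, is contained in $U$ or disjoint from it. In the latter case we call $C$ *remaining*.

The *leader* of a round is a remaining cluster of largest radius. Let $R$ be its radius and $c$ its center. If $R=0$, let $G=\{c\}$. Otherwise, call a remaining cluster $C$

- *big* if $r_C>\delta R$, in which case we put $\hat r_C=r_C$;
- *medium* if $\delta R/\Gamma<r_C\le\delta R$, in which case we put $\hat r_C=t_C$.

Write $\hat B_C=B(c_C,\hat r_C)\supseteq B_C$. Since $\Lambda\delta^\beta=1/2$, we have
$$\hat r_C\le r_C^\alpha R^\beta\ \text{ for big }C,\qquad \hat r_C\le\tfrac12r_C^\alpha R^\beta\ \text{ for medium }C.\tag{2}$$
In particular, $\hat r_C\le R$. Let $\mathcal G$ be the component of the leader in the intersection graph of the balls $\hat B_C$, and let $G$ be the union of its balls.

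The round outputs $Q=G\setminus U$ and adds $G$ to $U$. A round with $R=0$ outputs an optimal singleton cluster and preserves the invariant, so in the next four steps we assume $R>0$.

*Feasibility.* Suppose that the ball of a remaining cluster $C'$ meets $G$. We claim that it lies in $G$. This is clear if $r_{C'}=0$ or if $C'$ is big or medium. Otherwise $0<r_{C'}\le\delta R/\Gamma$, and by Observation 12(a), $B_{C'}$ meets no big ball. So it meets $\hat B_C$ for a medium $C\in\mathcal G$, and it lies in $\hat B_C$ by Observation 12(b).

Thus the invariant is preserved, and $Q$ is a union of optimal clusters that includes those of $\mathcal G$. Hence $Q$ is feasible, there are at most $k$ rounds, and each optimal cluster belongs to $\mathcal G$ in at most one round.

*Size.* We claim that $G\subseteq B(c,\kappa R)$. If not, follow a path in $\mathcal G$ from the leader until the first ball that is not contained in $B(c,\kappa R)$. The clusters on this path lie in $B(c,(\kappa+2)R)\subseteq B(c,2\kappa R)$. Summing over the path and using (2) and Observation 7(a), we get
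$$\kappa R<2\sum\hat r_C\le2R^\beta(2\kappa R)^\alpha\le4\kappa^\alpha R=\kappa R,$$
a contradiction. Observation 7(a) now also gives $|\mathcal G|\le\kappa\Gamma/\delta\le N_\alpha$.

*Cost.* Apply Lemma 10 to the balls $\hat B_C$ with $C\in\mathcal G$. Let $r',a',b'$ be the contributions of big clusters to $r,a,b$, and let $M$ be the sum of $\hat r_C$ over the medium clusters of $\mathcal G$. Then $\operatorname{rad}(Q)\le q+2M$, where
$$q=\max\big\{R,\ \min\{r'+2a',\,2r'+2b'\}\big\}.$$
By Observation 11 and the subadditivity of $t\mapsto t^\alpha$, we have $q^\alpha\le\mu\sum_{\text{big }C\in\mathcal G}r_C^\alpha$. By (1) and (2),
$$\operatorname{rad}(Q)^\alpha\le q^\alpha+2MR^{-\beta}\le\mu\sum_{C\in\mathcal G}r_C^\alpha .$$
Summing over the rounds proves the cost bound.

*Simplicity.* Index the rounds, and let $H_j$ be the halo of the leader of round $j$. We claim that $H_j$ meets $G_i$ for at most $N_\alpha$ indices $i<j$.

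Suppose that $H_j$ meets $\hat B_C$ with $C\in\mathcal G_i$. If $C$ was big, then $r_C\le\Gamma R_j$ by Observation 12(a). If $C$ was medium, then $\hat B_C$ cuts $H_j$ because $c_j\notin G_i$, so $r_C<R_j$ by Observation 12(b). In both cases,
$$R_j\le R_i\le\Gamma^2R_j/\delta .$$
The leader of round $i$ therefore has radius at least $R_j$ and lies in $B(c_j,5\kappa R_j+2\kappa R_i)\subseteq B(c_j,N_\alpha R_j)$. The claim follows from Observation 7(a).

Since $G_j\subseteq H_j$, the set $Q_j$ is obtained from $G_j$ by removing at most $N_\alpha$ earlier sets $G_i$. So $Q_j$ is simple.

*Thinness.* We have $\operatorname{diam}(Q_j)\le2\kappa R_j$. The leaders of the clusters in (T1) lie in $B(x,2D)$, so $\sum\operatorname{diam}(Q_j)^\alpha\le(4\kappa D)^\alpha\le N_\alpha D^\alpha$.

Let $Q_j$ be the last cluster counted in (T2). Then $D<2\kappa R_j$, so $B(x,D)\subseteq B(c_j,\kappa R_j+2D)\subseteq H_j$. By the claim above, at most $N_\alpha$ other clusters are counted. ◀

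### 3.3 Decomposing the Point Set

A *decomposition* is a binary tree of subsets of $P$ in which the root is $P$, the leaves are singletons, and each inner node is the disjoint union of its children. Its *width* for a clustering is the largest number of clusters cut by one node.

Given an integer $K\ge1$, we run Slice$(P)$ and let $\mathcal R$ be the family of all sets recorded. Slice divides a set into concentric *rings*, and Carve divides a ring into *pieces* of smaller diameter. All random choices are independent.

> **Algorithm 1** Slice$(X)$.
> 1. Record $X$. If $|X|=1$, return.
> 2. Choose $x\in X$ and $\rho$ such that $|X\cap B(x,\rho)|>|X|/2$, with $\rho$ as small as possible.
> 3. Let $L_0=X\cap B(x,\rho)$ and $L_i=\{p\in X:2^{i-1}\rho<d(x,p)\le2^i\rho\}$ for $i\ge1$. Let $n_i=|L_i\cup L_{i+1}|$.
> 4. Let $T_0=\{-1\}$. For each $i\ge1$ with $n_{i-1}+n_i>0$, let $T_i$ be a list of $\lceil16|X|/(n_{i-1}+n_i)\rceil$ uniform samples from $[2^{i-1}\rho,2^i\rho)$.
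> 5. For each $i\ge0$ with $n_i>0$, each $t\in T_i$ and each $t'\in T_{i+1}$:
>    - Record $X\cap B(x,t')$, and let $Y=\{p\in X:t<d(x,p)\le t'\}$.
>    - If $Y\ne\emptyset$, call Carve$(Y,2^{i+2}\rho)$ a total of $\lceil8|X|/n_i\rceil$ times.

> **Algorithm 2** Carve$(Y,D)$.
> 1. Let $u=D/128$. Choose centers $y_1,\dots,y_s$ greedily: among the points of $Y$ farther than $2u$ from all previous centers, $y_j$ maximizes $|Y\cap B(y_j,u)|$. Stop when no such point exists.
> 2. Call Batch$(Y,0)$.
>
> **Subroutine** Batch$(Z,g)$. Let $m_{-1}=0$, $m=m_g=2^{2^g}$ and $\lambda=2\ln(2m)$. Perform $8(2m)^{1024K}$ trials of the following, each starting from $Z'=Z$.
> 1. For $j=m_{g-1}+1,\dots,\min\{m_g,s\}$, perform one *step*:
>    - Record $Z'$. Let $\tau$ be the minimum of $2$ and an exponential random variable of rate $\lambda$.
>    - Remove the piece $V=Z'\cap B(y_j,(2+\tau)u)$ from $Z'$.
>    - If $V\ne\emptyset$, call Slice$(V)$ a total of $2m$ times.
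> 2. If $Z'\ne\emptyset$, call Batch$(Z',g+1)$.

We call $D$ the *scale* of the ring $Y$. A ring of index $i$ lies in $L_i\cup L_{i+1}$, and its diameter is at most its scale. Every point of $Y$ is within $2u$ of a center, so nothing is left after the last center.

▶ **Lemma 14.** *Slice$(P)$ always runs in time $n^{O(K)}$.*

**Proof.** Consider a chain of nested calls on sets $P=X_0\supseteq Y_0\supseteq X_1\supseteq Y_1\supseteq\cdots$, where $Y_h$ is a ring of $X_h$ with scale $D_h$ and $X_{h+1}$ is a piece of $Y_h$. We have
$$|X_{h+1}|\le|X_h|/2,\qquad\operatorname{diam}(X_{h+1})\le D_h/16,\qquad D_{h+1}\le D_h/2.\tag{3}$$
For the first inequality, a ring of index $i\ge1$ avoids $L_0$, and a piece of a ring of index $0$ lies in a ball of radius $\rho/8<\rho$ centered in $X_h$. The second holds because pieces have radius at most $4u$. The third follows because a nonempty ring of $X$ has scale at most $8\operatorname{diam}(X)$.

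Fix a point $p$ and a call Carve$(Y,D)$ with $p\in Y$, and put $v=|Y\cap B(p,u)|$. Let $y_j$ be the first center within $2u$ of $p$. The point $p$ was eligible when $y_1,\dots,y_j$ were chosen, so the disjoint sets $Y\cap B(y_i,u)$, $i\le j$, each have at least $v$ points. Thus $j\le|Y|/v$.

The point $p$ is removed no later than the batch $g$ that contains $j$, and $m_g\le(2j)^2$. Since $\prod_{g'\le g}m_{g'}\le m_g^2$, this call of Carve and its batches directly make at most $(2|Y|/v)^{O(K)}$ calls of Slice on sets containing $p$.

Now walk randomly down the calls whose sets contain $p$. From Slice$(X)$, make three uniform choices among the options containing $p$: one of the at most two ring indices, a call of Carve with that index, and a call of Slice made by it. There are at most $(17|X|/n_i)^3\le(17|X|/|Y|)^3$ calls of Carve with index $i$. So each transition has probability at least $(v/(2|X|))^{cK}$, for an absolute constant $c$.

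By (3), the walk reaches a call Slice$(\{p\})$ within $\log_2n$ transitions, and $X_{h+4}\subseteq Y_h\cap B(p,D_h/128)$. Here we set $X_h=\{p\}$ beyond the end of the chain. Each call Slice$(\{p\})$ is therefore reached with probability at least
$$\prod_h\Big(\frac{|X_{h+4}|}{2|X_h|}\Big)^{cK}\ge n^{-5cK}.$$
Hence there are at most $n^{5cK}$ such calls for each $p$. Every call and every trial has a singleton call below it, and the recursion has polynomial depth. The lemma follows. ◀

For the rest of this subsection, fix an $(\alpha,K)$-thin clustering, and let $w=\lceil\log_2(512K)/\beta\rceil$. At scale $D$, call a cluster *small* if its diameter is at most $D$, and *tiny* if its diameter is at most $2^{-w}D$. Write $\operatorname{diam}=\operatorname{diam}^\alpha\operatorname{diam}^\beta$ and apply (T1). For the clusters meeting any ball of radius $D$, this gives
$$\sum_{C\text{ small}}\operatorname{diam}(C)\le KD,\qquad\sum_{C\text{ tiny}}\operatorname{diam}(C)\le D/512.\tag{4}$$

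Consider a step of Carve$(Y,D)$. A cluster is *live* if it is contained in the current set $Z'$. By (4), the live clusters have total diameter at most $128Ku$, and the tiny ones at most $u/4$. Let $F$ be the set of $\tau\in[0,1]$ for which the ball of the step cuts no live cluster, and let $|F|$ be its length.

- If $|F|\ge1/2$, the step is *light*. It is *good* if $\tau\in F$.
- If $|F|<1/2$, the step is *heavy*. It is *good* if $\tau\in[1,2)$ and its ball cuts at most $512K$ live clusters, none of them tiny.

▶ **Lemma 15.** *All steps of a trial are good with probability at least $\frac12(2m)^{-1024K}$. If a ring is carved by good steps only, these steps cut at most $2^{17}K^2$ live clusters in total, and none of them is tiny.*

**Proof.** Let $\gamma(\tau)u$ be the total diameter of the live clusters met by the ball of a step. These clusters cease to be live, so the values $\gamma$ sum to at most $128K$ over the whole carving. A cluster cut by some radius is met by every larger radius. Hence $\gamma(\tau)\ge|[0,\min\{\tau,1\}]\setminus F|$.

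Condition on the previous steps. For a light step,
$$\mathbb E\big[\mathbf 1_{\rm good}\,e^{4\lambda\gamma}\big]\ \ge\ \int_F\lambda e^{-\lambda|F\cap[0,\tau]|}\,d\tau\ =\ 1-e^{-\lambda|F|}\ \ge\ 1-\frac1{2m}.$$

For a heavy step, the values $\tau\in[1,2)$ that cut a tiny live cluster have measure at most $1/4$. By Markov's inequality, so do the values that cut more than $512K$ live clusters. The step is thus good with probability at least $\frac12\lambda e^{-2\lambda}\ge e^{-2\lambda}$. When it is good, $\gamma\ge1/2$, so the same expectation is at least $1$.

A trial has at most $m$ steps. Therefore
$$e^{512K\lambda}\Pr[\text{all good}]\ \ge\ \mathbb E\big[\mathbf 1_{\text{all good}}\,e^{4\lambda\sum\gamma}\big]\ \ge\ \Big(1-\frac1{2m}\Big)^m\ \ge\ \frac12 ,$$
which is the first claim. For the second, good light steps cut no live cluster, and there are at most $256K$ good heavy steps, since each has $\gamma\ge1/2$. ◀

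▶ **Lemma 16.** *With probability at least $1/2$, the family $\mathcal R$ contains a decomposition of width at most*
$$W=\lceil K/\beta\rceil+w(64K+2^{17}K^2)=O(K^3/\beta).$$

**Proof.** Call a threshold $t\in T_i$, $i\ge1$, *good* if, at scale $2^{i+2}\rho$, the ball $B(x,t)$ cuts at most $32K$ small clusters and no tiny cluster. The threshold is uniform on an interval whose length is one eighth of this scale. By (4) and Markov's inequality, it is good with probability at least $1-\frac14-\frac1{64}>\frac12$.

We define *success* recursively.

- Slice$(X)$ succeeds if $|X|=1$. It also succeeds if every sampled list contains a good threshold and, for the first good threshold of each list, every nonempty ring has a successful call of Carve.
- Carve succeeds if its call of Batch succeeds.
- Batch succeeds if, in some trial, all steps are good, every nonempty piece has a successful call of Slice, and the next call of Batch, if any, succeeds.

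We show that every call succeeds with probability at least $1/2$. We use induction on $|X|$ and, within Carve, downward induction on $g$. By Lemma 15, a trial meets its three conditions with probability at least
$$\tfrac12(2m)^{-1024K}\cdot(1-m2^{-2m})\cdot\tfrac12\ \ge\ \tfrac18(2m)^{-1024K}.$$
So Batch succeeds with probability at least $1-1/e$. Using $2^{-a}\le1/a$ and $\sum_in_i\le2|X|$, Slice fails with probability at most
$$\sum_{i\geq 1}\frac{n_{i-1}+n_i}{16|X|}+\sum_{i\geq 0}\frac{n_i}{8|X|}\le\frac12 .$$

Suppose that Slice$(P)$ succeeds, and follow the choices that witness this. Split each set $X$ by removing its rings from the outside inwards, and split each ring by removing its pieces in order. After discarding empty and repeated sets, we obtain a decomposition whose nodes all lie in $\mathcal R$.

To each ring, *charge* the clusters that are small at its scale and are cut either by one of its two thresholds or, while live, by a step of its carving. At most $64K+2^{17}K^2$ clusters are charged to a ring, and none is tiny at its scale.

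Let $A$ be a node. There is a chain $X_0\supseteq Y_0\supseteq\dots\supseteq X_l\supseteq Y_l$ such that $A$ is either a union of pieces of $Y_l$, or the set $X_l\cap B(x,t')$ for the outer threshold $t'$ of $Y_l$. In both cases $\operatorname{diam}(A)\le D_l$. By (T2), $A$ cuts at most $K/\beta$ clusters of diameter greater than $D_l$.

Let $C$ be any other cluster cut by $A$, and let $h\le l$ be the largest index with $C\subseteq X_h$. We claim that $C$ is charged to $Y_h$. If $h=l$ and $A=X_l\cap B(x,t')$, then $t'$ cuts $C$. In all other cases, $C$ meets $Y_h$ but is contained in none of its pieces. It is then cut by a threshold of $Y_h$ or by a step of its carving.

It follows that $2^{-w}D_h<\operatorname{diam}(C)\le D_l$, so $l-h<w$ by (3). Only $w$ rings of the chain contribute, which gives the stated width. ◀

### 3.4 Assembling the Clusters

Let $\chi(C)\in\mathbb N^\ell$ count the points of each color in $C$. A *template* consists of a set $S\subseteq P$, a price, and a test on color vectors. A cluster $C$ *fits* the template if $C\subseteq S$ and $\chi(C)$ passes the test.

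▶ **Lemma 17.** *Let $\mathcal S$ be a list of templates. Suppose that some clustering into at most $k$ clusters fits pairwise distinct templates of total price $\pi$, and has a decomposition of width at most $W$ in $\mathcal R$. Then, in time $|\mathcal R|^{O(1)}(|\mathcal S|n^\ell)^{O(W)}$, we can find a clustering into at most $k$ clusters that fit templates of total price at most $\pi$.*

**Proof.** A *partial solution* on $X$ partitions $X$ into at most $k$ *closed* parts and at most $W$ *open* parts. Each closed part fits a template and pays its price. The open parts are assigned distinct templates whose sets contain them. The *signature* lists the number of closed parts, and the template and color vector of each open part. There are $(|\mathcal S|n^\ell)^{O(W)}$ signatures.

Process the sets of $\mathcal R$ by increasing size, keeping the cheapest partial solution found for each set and signature. For a singleton, list all partial solutions. For a larger $X$, try every partition $X=X'\sqcup X''$ with $X',X''\in\mathcal R$ and every pair of stored solutions. Unite the open parts that have the same template, and try closing each subset of the open parts that pass their tests. Keep the results that are partial solutions. The new signature and the added price depend only on the two signatures and the subset closed.

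At each node of its decomposition, the given clustering induces a partial solution whose open parts come from the clusters that the node cuts. By induction from the leaves, the table holds a solution with the same signature and no greater price. We return the cheapest solution on $P$ with no open part. ◀

### 3.5 The Algorithm and its Analysis

> **Algorithm 3** Cluster$(P,k,\mathcal S,\alpha,K)$.
> 1. Run Slice$(P)$ with parameter $K$ to obtain $\mathcal R$.
> 2. Run the dynamic program of Lemma 17, with $W$ as in Lemma 16.
> 3. Return its clustering, or $\{P\}$ if it finds none.

The *exact template* of a feasible cluster $S$ has set $S$, price $f(\operatorname{rad}(S))$ and test $|C|=|S|$, with $\ell=1$. Only $S$ fits it.

▶ **Lemma 18.** *With suitable templates, Algorithm 3 achieves the upper bounds of Theorems 1, 2 and 3.*

**Proof.** In each case below, a cluster that fits a template is feasible and costs at most the template's price. By Lemmas 14, 16 and 17, it suffices to exhibit a thin clustering that fits distinct templates of the required total price.

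For Theorem 1, take the exact templates of all feasible balls. This needs at most $n^2$ oracle calls. Lemma 9 provides the clustering, with parameters $(\alpha_0,16)$.

For Theorem 2, take the exact templates of all feasible simple sets. There are $n^{O(N_\alpha^2)}$ of them. Lemma 13 provides the clustering, with $K=N_\alpha+1$.

For Theorem 3, take one template for each $c\in P$ and each distance $r=d(c,p)$, $p\in P$. It has set $B(c,r)$, price $r^\alpha$, and the counting constraint as its test. The clusters of $\mathcal C^*$ have distinct centers, since two with the same center could be merged without raising the cost. So they fit distinct templates. Lemma 8 gives $K=40$, and hence $W=O(1/\beta)$ and running time $n^{O(\ell/\beta)}$. ◀

This completes the proof of Theorem 3 and of the algorithmic parts of Theorems 1 and 2.

## 4 Hardness of Clustering Beyond the Threshold

We first show that a constraint can force an algorithm to merge two intersecting balls.

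▶ **Lemma 19.** *Let $r\ge s>0$ satisfy $f(\min\{2r,r+2s\})>f(r)+f(s)$. On instances with $k=2$ and optimum at most $f(r)+f(s)$, finding a clustering of cost less than $f(\min\{2r,r+2s\})$ with probability $1/2$ requires $2^{\Omega(n)}$ oracle calls. The task is NP-hard for constraints given by a polynomial-time test.*

**Proof.** Take points $a,c,c',b$ and a set $M$ of $2h$ further points. Join $c$ to $a$ and to all of $M$ by edges of length $r$. Join $c'$ to $b$ and to all of $M$ by edges of length $s$. In the shortest-path metric, $c$ has eccentricity $r+2s$, the points of $M$ have eccentricity $2r$, and all other points have eccentricity greater than $2r$. So $\operatorname{rad}(P)=\min\{2r,r+2s\}$.

Let $\mathcal A$ be a family of $h$-element subsets of $M$. Declare feasible the set $P$ and, for each $A\in\mathcal A$, the sets
$$\{a,c\}\cup A\qquad\text{and}\qquad\{b,c'\}\cup(M\setminus A).$$
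Two disjoint feasible sets are complementary, so this constraint is mergeable. Each $A\in\mathcal A$ gives a clustering of cost at most $f(r)+f(s)$, and the only other feasible clustering is $\{P\}$.

Let $\mathcal A=\{A\}$ with $A$ uniformly random. Fix the coins of an algorithm that makes at most $q$ calls, and consider its run when only $P$ is reported feasible. Each call, and the output, corresponds to at most one choice of $A$. The algorithm therefore succeeds with probability at most $(q+1)/\binom{2h}h$.

For NP-hardness, let $M$ be the set of literals of a CNF formula with $h$ variables, and let $\mathcal A$ consist of its satisfying assignments. ◀

The free merging inequality always holds for $s=0$, so Lemma 19 applies to every $f$ that does not merge freely. Together with Lemma 18, this proves Theorem 1. Taking $f(r)=r^\alpha$ and $(r,s)=(2,1)$ completes the proof of Theorem 2.

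We turn to the exponent in Theorem 3.

▶ **Definition 20** ($q$-OV)**.** *Given $q$ lists of $N$ vectors in $\{0,1\}^m$, decide whether one vector can be chosen from each list so that every coordinate is zero in at least one chosen vector.*

We may assume that each coordinate is zero in some input vector. We append a coordinate that is zero in all of them, which makes the following graph connected.

Create a vertex for each vector and each coordinate, and $q+1$ *anchors* for each list. Let $r_i=8^i$. Join each vector of list $i$, by edges of length $r_i$, to the other vectors of list $i$, to the anchors of list $i$, and to its zero coordinates. Use the shortest-path metric and $k=q$.

▶ **Lemma 21.** *Let $0.9\le\alpha<1$ and $q\beta\le1/10$. The $q$-OV instance is a yes-instance if and only if there is a clustering of cost at most $\sum_{i=1}^qr_i^\alpha$.*

**Proof.** If $v_1,\dots,v_q$ is a solution, then the balls $B(v_i,r_i)$ cover all points.

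Conversely, take a clustering of at most this cost. For each $i$, choose a cluster that contains two anchors of list $i$, and say that it *owns* $i$. Suppose that $C$ owns a nonempty set $I$ of indices, and let $j=\max I$.

If $c_C$ is not a vector of list $j$, then a shortest path from $c_C$ to one of the two anchors passes through such a vector, so $r_C\ge2r_j$. If $c_C$ is a vector of list $j$, then $r_C\ge r_j$, and the distance from $c_C$ to an anchor of any list $i\neq j$ is at least $r_j+2r_i$.

So if $I$ has a second largest element $i$, then $r_C\ge r_j+2r_i$ in both cases. Since $r_j+2r_i\le8^qr_i$,
$$r_C^\alpha-r_j^\alpha\ \ge\ 2\alpha r_i(8^qr_i)^{-\beta}\ \ge\ 1.8\cdot8^{-0.1}\,r_i^\alpha\ >\ \frac{r_i^\alpha}{1-8^{-0.9}}\ \ge\ \sum_{h\le i}r_h^\alpha .$$
Hence $r_C^\alpha\ge\sum_{h\in I}r_h^\alpha$ always holds. Equality requires that $I=\{j\}$, that $r_C=r_j$, and that $c_C$ is a vector of list $j$.

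The cost bound forces equality for every owner. So there are exactly $q$ clusters, and the $j$-th has radius $r_j$ and is centered at a vector $v_j$ of list $j$. A coordinate lies within distance $r_j$ of $v_j$ only if $v_j$ is zero there. Thus $v_1,\dots,v_q$ is a solution. ◀

Lemma 21 proves Theorem 4. When the dimension is unrestricted, $q$-OV contains Dominating Set, which is W[2]-hard [6]. So an algorithm with running time $g(\alpha)\,n^{O(1)}$, for any computable $g$, would also imply FPT = W[2], or its randomized analogue.
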